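\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}

\title{Exact penalties for zero-norm quantile regression: unavoidable local minimizers, and sharp smoothing thresholds for Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Pan and Bi replace the zero-norm in penalized quantile regression by an exact penalty, one that preserves the global minimizers for every response, and derive a multi-stage convex relaxation from it. We study how much a better exact penalty could achieve. For the check loss and any design, we characterize up to ties the strict local minimizers that no exact penalty, separable or not, can remove. The origin is always among them. For an $n\times p$ standard Gaussian design with $p\ge n$, regular noise and a loss weight $\nu\asymp n/\log p$, so are the fits on almost all supports of size $k=o(\sqrt n/\log p)$, with high probability. We then smooth the loss with a Huber bandwidth $h\to0$. In the same model, let $s\to\infty$ coefficients have a common magnitude $b\gg s^{-1/2}$, and let $s\ll\nu\le c_0n/\log p$. With high probability, the origin is a spurious local minimizer for every exact penalty if $\limsup\nu h/s<2\pi$, and for every separable one if $\limsup\nu h/s<4\pi$. Both constants are best possible. Above the second, two stages of convex relaxation with an exact penalty return the global minimizer of the smoothed zero-norm problem.
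\end{abstract}

\section{Introduction}

Quantile regression (QR), due to \cite{KB78}, estimates a conditional quantile by minimizing the piecewise linear check loss. When covariates outnumber observations, one adds a sparsity penalty such as the $\ell_1$-norm \cite{BC11} or a folded concave function \cite{FXZ14,TWZ22}. These penalties stand in for the zero-norm, but in general they define different estimators.

An \emph{exact} penalty defines the same estimator as the zero-norm. Its purpose is to remove local minimizers, of which the zero-norm problem typically has one for each small support. For least squares, \cite{SBA15} introduced the exact penalty CEL0, \cite{SBA17} gave necessary and sufficient conditions for separable penalties, and \cite{Car19} developed the theory of quadratic envelopes. Under restricted isometry and signal strength conditions, such a penalty leaves no spurious sparse stationary point \cite{CGO20}. Exact penalties for smooth non-quadratic losses are constructed in \cite{ECS24}. For Lipschitz losses, the capped $\ell_1$ function and related penalties are exact once they are steep enough \cite{LeThi15,LBP18,BiC20}. For the capped $\ell_1$ function, \cite{BiC20} describes the surviving local minimizers by a lower bound on their nonzero entries. These results for nonsmooth losses concern particular penalties, and leave open whether another construction could do better.

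Zhang, Pan and Bi \cite{ZPB19} bring exactness and statistical guarantees together for zero-norm penalized QR. They obtain a family of exact penalties, derive from it a multi-stage convex relaxation approach (MSCRA), and state error bounds for the iterates. As we explain in Remark \ref{rem-alg}, the conditions of those bounds cannot be met, and at the penalty levels they require the exact iterates are zero. It is natural to ask whether a sharper analysis, or a different exact penalty, would repair this.

We show that for the check loss the obstruction is exactness itself. The penalty may be nonseparable or discontinuous, and may depend on the design in any way. Theorem \ref{thm-transfer} identifies, up to ties, the strict local minimizers that survive under all exact penalties, and the origin is always one of them. For standard Gaussian designs with regular noise and a loss weight $\nu\gg k\sqrt n$, Theorem \ref{thm-count} shows that almost all $\binom pk$ subset fits survive, provided $n\ge10^4k\log p$.

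We next determine how much the kink must be rounded to free the origin. In the Gaussian regime of Assumption \ref{ass-regime}, the answer for coefficients of equal magnitude is governed by $\Lambda=\nu hu^2$. Here $h$ is a Huber bandwidth and $u$ is the population score of a relevant covariate at the origin. The threshold is $\Lambda=1$ for arbitrary exact penalties and $\Lambda=2$ for separable ones (Theorems \ref{thm-lower} and \ref{thm-upper}). Above $2$, MSCRA with an exact penalty finds the global minimizer of the smoothed zero-norm problem in two stages. To our knowledge, these are the first lower bounds for all exact penalties of a nonsmooth loss, and the first sharp smoothing thresholds for exactness.

Our starting point is the classical fact that a regression quantile depends on its nonzero residuals only through their signs \cite{KB78}. We apply it to transfer local minimality from one response to another. The constructions use the coordinatewise concavity argument of \cite{SBA15} and generalized conjugates as in \cite{Car19,ECS24}. The analysis of MSCRA combines the two-step scheme of \cite{FXZ14}, the primal-dual witness of \cite{Wai09}, and rotational invariance as used in \cite{EK13}.

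We write $x_i\T$ for the rows and $X_j$ for the columns of $X\in\R^{n\times p}$, and $X_T$ for the columns indexed by $T$. The symbols $\|X\|$, $\|X\|_{\max}$ and $\|X\|_1$ stand for the spectral norm, the largest absolute entry and the largest absolute column sum. For vectors, $\|\cdot\|$ is the Euclidean norm and $e_j$ is a coordinate vector. The letter $g$ denotes a standard normal variable, $c$ and $C$ denote positive constants independent of $n$, and ``w.h.p.'' means with probability tending to one. All proofs are in the appendices.

\section{Zero-norm penalized quantile regression and exact penalties}

Fix $\tau\in(0,1)$ and put $\overline\tau=\max(\tau,1-\tau)$. For $h\ge0$ let
\[
\theta_h(z):=\max_{\tau-1\le t\le\tau}\Big\{tz-\frac h2t^2\Big\},\qquad f_h(z):=\frac1n\sum_{i=1}^n\theta_h(z_i).
\]
Then $\theta_0$ is the check loss. For $h>0$, $\theta_h$ is its Moreau envelope, a Huber-type smoothing similar to the one in \cite{YH17}. It equals $z^2/(2h)$ on $J_h:=[(\tau-1)h,\tau h]$ and is affine on each side of $J_h$. Its derivative $\psi_h(z)$ is the projection of $z/h$ onto $[\tau-1,\tau]$, and $\theta_h(z)=h\theta_1(z/h)$. Every $\theta_h$ is convex, nonnegative, coercive and $1$-Lipschitz. For $\nu>0$ and $P:\R^p\to\R$, define
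\[
F_y(\beta):=\nu f_h(y-X\beta)+\|\beta\|_0,\qquad F^P_y(\beta):=\nu f_h(y-X\beta)+P(\beta).
\]
For $h=0$, a global minimizer of $F_y$ is the zero-norm penalized QR estimator of \cite{ZPB19}.

\begin{definition}
Given $X,\tau,h,\nu$, a function $P:\R^p\to\R$ is an \emph{exact penalty} if $\argmin F_y^P=\argmin F_y$ for every $y\in\R^n$. It is \emph{separable} if $P(\beta)=\sum_jP_j(\beta_j)$. A local minimizer that is not global is called \emph{spurious}.
\end{definition}

This is the property established in Section 2 of \cite{ZPB19}. The penalty may depend on everything except the response. Some such restriction is needed, since a penalty that depends on $y$ could simply encode the solution.

\begin{example}\label{ex-family}
Let $\mathscr L$ be the family used in \cite{ZPB19}: convex functions $\phi$, finite near $[0,1]$, with $\min_{[0,1]}\phi=0$ and $\phi(1)=1$. For $\rho>0$ set
\[
P_\rho(\beta):=\sum_{j=1}^p\chi_\rho(\beta_j),\qquad \chi_\rho(t):=\min_{0\le w\le1}\big\{\phi(w)+\rho(1-w)|t|\big\}.
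\]
\end{example}

\begin{example}\label{ex-mcp}
For $\phi(w)=w^2$ one gets $\chi_\rho(t)=1-(1-\rho|t|/2)_+^2$, the minimax concave penalty (MCP) of \cite{Zh10}.
\end{example}

Put $\lambda_\star:=\max_j\max\{f_0(X_j),f_0(-X_j)\}$ and $L:=\max_j\|X_j\|^2/n$. The sufficient conditions below follow the arguments of \cite{LeThi15,SBA15}.

\begin{proposition}\label{prop-exact}
{\bf(i)} Let $h=0$ and $\phi\in\mathscr L$. Then $P_\rho$ is exact if $\rho>\rho_\star:=\phi_-'(1)\nu\lambda_\star$, and is not exact if $\rho<\rho_\star$.

\noindent{\bf(ii)} Let $h>0$ and $\phi(w)=w^2$. Then $P_\rho$ is exact if $\rho^2>2\nu L/h$.

\noindent Under either sufficient condition, $\min F_y^{P_\rho}=\min F_y$ for all $y$.
\end{proposition}

The threshold in Theorem 2.1 of \cite{ZPB19} is at least $\phi'_-(1)\nu\overline\tau\|X\|$, while $\lambda_\star\le\overline\tau\|X\|_1/n\le\overline\tau\|X\|/\sqrt n$. It can therefore be lowered by a factor of at least $\sqrt n$, down to $\rho_\star$ and no further.

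\section{Multi-stage convex relaxation at an exact penalty}

Minimizing alternately over $\beta$ and over the variables $w$ of Example \ref{ex-family} gives the following method. It is a form of the local linear approximation of \cite{ZL08}.

\medskip
\noindent{\bf Algorithm 1 (MSCRA with fixed $\rho$).} Set $\lambda=\rho/\nu$ and $w^0=0$. For $k=1,2,\ldots$ compute
\begin{align*}
\beta^k&\in\argmin_{\beta\in\R^p}\Big\{f_h(y-X\beta)+\lambda\sum_{j=1}^p(1-w_j^{k-1})|\beta_j|\Big\},\\
w_j^k&\in\argmin_{0\le w\le1}\big\{\phi(w)-\rho w|\beta_j^k|\big\},\qquad j=1,\ldots,p.
\end{align*}
For the MCP, the update is $w_j^k=\min(1,\rho|\beta_j^k|/2)$.

\begin{remark}\label{rem-alg}
{\bf(i)} Theorems 4.1 and 4.2 of \cite{ZPB19} assume restricted strong convexity with a constant $\kappa$ and take $\lambda$ in a certain interval. Its left endpoint is at least $16\overline\tau\|X\|_1/n$. Since their constant $c$ is positive, its right endpoint is at most $\overline\tau\kappa/(3\|X\|_{\max}s^*)$, where $s^*\ge1$ is the sparsity. Testing restricted strong convexity on a coordinate vector in the support gives $\kappa\le\|X\|_{\max}\|X\|_1/(2n)$. The right endpoint is thus at most $\overline\tau\|X\|_1/(6ns^*)$, and the interval is empty.

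\noindent{\bf(ii)} Dropping the upper restriction on $\lambda$ does not help. We have $f_0(y-X\beta)\ge f_0(y)-\lambda_\star\|\beta\|_1$, so a stage whose weights all exceed $\lambda_\star$ has the unique solution $0$. The left endpoint above is at least $16\lambda_\star$.

\noindent{\bf(iii)} The implementation in \cite{ZPB19} uses a much smaller $\lambda$ and lets $\rho$ vary. Our results do not contradict those experiments, or the oracle theory for penalties that are not exact \cite{FXZ14,TWZ22}.
\end{remark}

\section{Local minimizers shared by all exact penalties}

A vector $\overline\beta$ is a strict local minimizer of $F_y$ exactly when it is the unique minimizer of $f_h(y-X\beta)$ over the vectors supported in $\supp\overline\beta$. In particular, $0$ always is one.

\begin{theorem}\label{thm-transfer}
Let $X$ and $y$ be arbitrary, and let $\overline\beta$ be a strict local minimizer of $F_y$. Let $\overline r$ be the entrywise projection of $y-X\overline\beta$ onto $J_h$, and put $\overline y=X\overline\beta+\overline r$.

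\noindent{\bf(i)} If $\overline\beta$ is the unique global minimizer of $F_{\overline y}$, then it is a local minimizer of $F^P_y$ for every exact penalty $P$.

\noindent{\bf(ii)} Let $h=0$, so that $\overline y=X\overline\beta$. If $\overline\beta$ is not a global minimizer of $F_{\overline y}$, then there is a Lipschitz exact penalty $P$ for which it is not a local minimizer of $F^P_y$.
\end{theorem}

For the check loss, then, and apart from ties, a subset fit is unremovable if and only if the zero-norm estimator would recover it from noiseless data. Taking $\overline\beta=0$ shows that \emph{the origin is a local minimizer for every exact penalty, every design and every response}. To count the unremovable fits we use the following model.

\begin{assumption}\label{ass-model}
We have $p\ge n\ge2$ and $y=X\beta^*+\varepsilon$ with $\beta^*$ deterministic. The entries of $X$ are independent $N(0,1)$. The $\varepsilon_i$ are i.i.d.\ and independent of $X$, with $\tau$th quantile $0$ and $\E|\varepsilon_1|<\infty$. They have a fixed, positive, absolutely continuous density $q$ with finite Fisher information $\mathcal I=\int(q')^2/q$.
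\end{assumption}

Suitably shifted normal and Laplace laws qualify, as do Student laws with more than one degree of freedom. For $T\subseteq\{1,\ldots,p\}$, let $\beta^T$ minimize $f_0(y-X\beta)$ over the vectors supported in $T$.

\begin{theorem}\label{thm-count}
Suppose that Assumption \ref{ass-model} holds, $h=0$, $k\ge1$ and $n\ge10^4k\log p$. For each $T$ with $|T|=k$, with probability at least
\[
1-\frac{28k\sqrt{\mathcal In}}{\nu}-\frac2{p^2},
\]
the fit $\beta^T$ has support $T$ and is a local minimizer of $F^P_y$ for every exact penalty $P$. Hence, if $n\to\infty$ and $k\sqrt n/\nu\to0$, then w.h.p.\ this holds for $(1-o(1))\binom pk$ supports, and at most one of these fits is a global minimizer.
\end{theorem}

For the usual order $\nu\asymp n/\log p$, this covers every $k=o(\sqrt n/\log p)$. The signal $\beta^*$ plays no role in the bound.

\section{Sharp smoothing thresholds}

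Let $m(r):=\E q(rg)$, which is the density of $\varepsilon_1+rg$ at zero. For a sparsity level $s$ and a signal size $b>0$, put
\[
u:=b\,m(b\sqrt s),\qquad \Lambda:=\nu hu^2 .
\]

\begin{assumption}\label{ass-regime}
As $n\to\infty$, we have $s\to\infty$, $0<h\to0$, $\nu u^2\to\infty$ and $\nu\le c_0n/\log p$. Here $c_0>0$ is a sufficiently small constant depending only on $q$ and $\tau$.
\end{assumption}

The condition $\nu u^2\to\infty$ ensures that the zero-norm objective prefers the true signal to the origin. Since $u^2\le1/(2\pi s)$, the assumption implies $s\log p=o(n)$, and it allows any sparsity $s\to\infty$ in that range.

\begin{theorem}\label{thm-lower}
Suppose that Assumptions \ref{ass-model} and \ref{ass-regime} hold, and that $\beta^*$ has exactly $s$ nonzero entries, all of magnitude $b$. Then w.h.p.\ $0$ is not a global minimizer of $F_y$. Moreover:

\noindent{\bf(i)} If $\limsup\Lambda<1$, then w.h.p.\ $0$ is a local minimizer of $F^P_y$ for every exact penalty $P$.

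\noindent{\bf(ii)} If $\limsup\Lambda<2$, then w.h.p.\ $0$ is a strict local minimizer of $F^P_y$ for every separable exact penalty $P$.
\end{theorem}

The next theorem shows that neither constant can be increased.

\begin{theorem}\label{thm-upper}
Suppose that Assumptions \ref{ass-model} and \ref{ass-regime} hold.

\noindent{\bf(i)} Let $\beta^*$ be as in Theorem \ref{thm-lower} and let $\liminf\Lambda>1$. There is a Lipschitz exact penalty $P$, built from $X,\tau,h,\nu$ alone, such that w.h.p.\ $0$ is not a local minimizer of $F_y^P$.

\noindent{\bf(ii)} Let $\beta^*$ have exactly $s$ nonzero entries, all of magnitude at least $b$, and let $\liminf\Lambda>2(1+\eta)$ for a fixed $\eta>0$. Take the MCP with $\rho=\sqrt{2(1+\eta)\nu/h}$. Then w.h.p.\ $P_\rho$ is exact, $0$ is not a local minimizer of $F_y^{P_\rho}$, and every iterate $\beta^k$ of Algorithm 1 with $k\ge2$ is the unique global minimizer of $F_y$ and has the same support as $\beta^*$. In addition, $\|\beta^2-\beta^*\|=O_P(\sqrt{s/n})$.
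\end{theorem}

\begin{remark}
{\bf(i)} If $b\sqrt s\to\infty$, then $u^2\sim1/(2\pi s)$, and the two thresholds are
\[
h=2\pi s/\nu\qquad\text{and}\qquad h=4\pi s/\nu .
\]
They do not depend on $\tau$, on the noise law or on the signal size. For $\nu\asymp n/\log p$, both have order $s\log p/n$.

\noindent{\bf(ii)} If $b\sqrt s\to0$, then $u\sim q(0)b$. The zero-norm objective rejects the origin once $b\gg\nu^{-1/2}$, but an exact penalty can free the origin only from $b\asymp(\nu h)^{-1/2}$ onward.

\noindent{\bf(iii)} In Theorem \ref{thm-lower}(ii), the slopes of $P$ at $0$ exceed the partial derivatives of the loss term. Local linear approximation started at $0$ therefore never moves.

\noindent{\bf(iv)} The penalty in Theorem \ref{thm-upper}(i) is defined through the optimal value of the zero-norm problem. We do not claim that it is cheap to evaluate, or that it has no other spurious local minimizers.
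\end{remark}

\section{Conclusions}

For the check loss, no exact penalty removes the local minimizer at the origin. For Gaussian designs and the usual tuning, almost all small subset fits remain as well. Huber smoothing frees the origin, and in the regime of Assumption \ref{ass-regime} we have found the required bandwidth with its sharp constant, both for arbitrary and for separable penalties. Above the separable threshold, MSCRA with an exact penalty computes the smoothed zero-norm estimator. The thresholds for correlated designs remain open, as does the existence of a tractable exact penalty that is useful when $1<\Lambda<2$.

\appendix
\section{Preliminary lemmas}

Assumption \ref{ass-model} is in force in this appendix. Since $\int|q'|\le\sqrt{\mathcal I}$, the density $q$ is bounded and uniformly continuous. For $0<h\le1$ define
\[
q_h(t):=\frac1h\int_{J_h}q(t+z)\,dz,\quad m_h(r):=\E q_h(rg),\quad R_h(r):=\E\big[\theta_h(\varepsilon_1+rg)-\theta_h(\varepsilon_1)\big].
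\]
We also use the Bregman remainder
\begin{equation}\label{eq-breg}
B_h(z,w):=\theta_h(z-w)-\theta_h(z)+\psi_h(z)w=\int_0^w\big[\psi_h(z)-\psi_h(z-t)\big]dt\ \ge0 .
\end{equation}

\begin{lemma}\label{lem-pop}
{\bf(i)} $R_h'(r)=rm_h(r)$, $0<R_h''(r)\le\|q\|_\infty$, and $\E[x_1\psi_h(y_1)]=m_h(\|\beta^*\|)\beta^*$.

\noindent{\bf(ii)} Both $m(r)$ and $m_h(r)$ lie between $c/(1+r)$ and $\min\{\|q\|_\infty,(r\sqrt{2\pi})^{-1}\}$. Also $rm(r)\to1/\sqrt{2\pi}$ as $r\to\infty$, and $m_h/m\to1$ uniformly on $[0,\infty)$ as $h\to0$.

\noindent{\bf(iii)} The function $\Delta\mapsto R_h(\|\Delta\|)$ is strongly convex on each ball centered at $0$, with a modulus depending only on the radius and $q$.
\end{lemma}
\begin{proof}
The function $t\mapsto\E\theta_h(\varepsilon_1+t)$ has second derivative $q_h(-t)$. So $R_h''(r)=\E[g^2q_h(rg)]$, and Gaussian integration by parts gives the two identities in (i).

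The Hessian in (iii) has eigenvalues $R_h''(\|\Delta\|)$ and $m_h(\|\Delta\|)$. Both are bounded below on bounded sets, because $q_h(t)\ge\min_{|z|\le1}q(t+z)>0$.

For $r>0$ we have $rm(r)=(2\pi)^{-1/2}\int q(z)e^{-z^2/(2r^2)}dz$, and the same formula holds for $m_h$ with the density $q_h$. Together with positivity on bounded sets, this gives the bounds and the limit in (ii). Finally,
\[
|m_h(r)-m(r)|\le\min\big\{\|q_h-q\|_\infty,\ \|q_h-q\|_{L^1}/r\big\},
\]
and both norms tend to zero.
\end{proof}

\begin{lemma}\label{lem-dev}
Let $(x_i,\xi_i)$ be i.i.d., where the real variable $\xi_i$ may depend on $x_i$. For $h\ge0$ put $W(\beta)=f_h(\xi-X\beta)-f_h(\xi)$, and let $r>0$.

\noindent{\bf(i)} For each $k\ge1$, with probability at least $1-2p^{-2}$, we have $|W(\beta)-\E W(\beta)|\le10r\sqrt{k\log p/n}$ for all $\beta$ with $\|\beta\|_0\le k$ and $\|\beta\|\le r$.

\noindent{\bf(ii)} For a fixed $S$, the supremum of $|W-\E W|$ over $\{\supp\beta\subseteq S,\ \|\beta\|\le r\}$ has expectation at most $4r\sqrt{|S|/n}$.
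\end{lemma}
\begin{proof}
Let $Z$ be the supremum of $|W-\E W|$ over a set $\mathcal B$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT91} give
\[
\E\Phi(Z)\le\E\Phi\Big(4\sup_{\beta\in\mathcal B}|\langle G,\beta\rangle|\Big),\qquad G\sim N(0,I/n),
\]
for every convex increasing $\Phi\ge0$. The choice $\Phi(z)=z$ proves (ii). In (i) the supremum is at most $r\sqrt k\|G\|_\infty$, so $\E e^{tZ}\le2p\exp(8t^2r^2k/n)$. Hence $\Pr(Z>z)\le2p\exp(-nz^2/(32r^2k))$, which proves (i).
\end{proof}

\begin{lemma}\label{lem-unique}
Fix $h\ge0$, a set $T$ with $1\le|T|\le n$, and $a\in\R^T$. For almost every $X$ and for all $y$, the function $z\mapsto f_h(y-X_Tz)+\langle a,z\rangle$ has at most one minimizer.
\end{lemma}
\begin{proof}
Almost surely, any $|T|$ rows $x_{i,T}$ of $X_T$ are linearly independent. Suppose there is a segment of minimizers with direction $d\neq0$. Then $Z=\{i:x_{i,T}\T d=0\}$ has fewer than $|T|$ elements. Each convex summand is affine on the segment. So for $i\notin Z$, the function $\theta_h$ has a derivative $t_i\in\{\tau-1,\tau\}$ at the $i$th residual of the midpoint. Optimality of the midpoint gives
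\[
\sum_{i\notin Z}t_ix_{i,T}-na\in\operatorname{span}\{x_{i,T}:i\in Z\}.
\]
For each of the finitely many choices of $Z$ and $(t_i)$, this event has probability zero.
\end{proof}

\begin{lemma}\label{lem-curv}
Let $0<h\le1$. There are $c_1,C_1>0$, depending only on $q$, such that the following holds w.h.p. Let $K\ge1$, and let $\Delta,d$ satisfy $\|\Delta\|\le1$ and $|\supp\Delta\cup\supp d|\le K$. If $\min\{1,\max(h,\|d\|)\}\ge C_1K\log p/n$, then
\[
\frac1n\sum_{i=1}^nB_h(\varepsilon_i-x_i\T\Delta,\ x_i\T d)\ge c_1\min(\|d\|^2,\|d\|).
\]
\end{lemma}
\begin{proof}
Put $\delta=\|d\|$, which we may assume positive. For an interval $J\subseteq[-1,2]$ let
\[
A=\{(x,\varepsilon):\ \varepsilon-x\T\Delta\in J,\ x\T d\ge3\delta\}.
\]
Choose $M$ with $\Pr(|g|>M)\le\Pr(g\ge3)/2$. Conditioning on $x$ gives
\[
\Pr(A)\ge\tfrac12\Pr(g\ge3)\,|J|\min_{|z|\le M+2}q(z)=c|J|.
\]

Each $A$ is an intersection of three half-spaces involving $\varepsilon$ and at most $K$ covariates. By Sauer's lemma, these sets cut out at most $\mathcal S\le p^K(2n+1)^{3(K+2)}\le p^{CK}$ subsets of any $2n$ points. Let $P_n$ be the empirical measure. The relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05} states that, with probability at least $1-\alpha$, all these sets satisfy
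\[
\Pr(A)-P_n(A)\le2\sqrt{\Pr(A)\log(4\mathcal S/\alpha)/n}.
\]
Take $\alpha=p^{-K}$ and sum over $K$. For large $C_1$, w.h.p.\ $P_n(A)\ge c|J|/2$ whenever $|J|\ge C_1K\log p/(2n)$.

If $\delta\le h$, take $J=[(\tau-\frac12)h,\tau h]$. On $A$, the part $0\le t\le\delta/2$ of the integral \eqref{eq-breg} equals $\delta^2/(8h)$. If $\delta>h$, take $J=[\tau h,\tau h+\min(\delta,1)]$. On $A$, the integrand equals $1$ for $2\delta\le t\le3\delta$, so the integral is at least $\delta$. In both cases, multiplying by $P_n(A)$ proves the claim.
\end{proof}

The last lemma is the source of the constant $1$ in Theorem \ref{thm-lower}.

\begin{lemma}\label{lem-gain}
Let $h>0$, $\xi=\psi_h(y_1)$, $\|\omega\|=1$ and $z=(\E[\xi x_1\T\omega])_+$. For $r\ge0$, the function $\Gamma(r):=\E[\theta_1(\xi)-\theta_1(\xi-rx_1\T\omega)]$ satisfies
\[
\Gamma(r)\le z^2\qquad\text{and}\qquad\Gamma(r)\le\min(r,1)\,(z-r/16).
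\]
\end{lemma}
\begin{proof}
Write $g=x_1\T\omega$ and $\alpha=\xi-\tau+1\in[0,1]$. Let $H(t)=\int_0^t\min(v,1)\,dv$ and $\overline H(r)=\E H(r|g|)$. For $w\ge0$, \eqref{eq-breg} gives
\[
B_1(\xi,w)=\int_0^w\min(t,\alpha)\,dt\ge\alpha H(w),
\]
and similarly $B_1(\xi,-w)\ge(1-\alpha)H(w)$. For $t\ge0$ put $A(t)=\E[\alpha\mid g=t]-\E[\alpha\mid g=-t]$. Then $\E[\xi g]=\frac12\E[|g|A(|g|)]$, so $z\le1/\sqrt{2\pi}$. Since $\Gamma(r)=r\E[\xi g]-\E B_1(\xi,rg)$, we obtain
\begin{equation}\label{eq-gain1}
\Gamma(r)\le\tfrac12\E\big[\big(r|g|-H(r|g|)\big)A(|g|)\big]-\tfrac12\overline H(r).
\end{equation}

The response $y_1$ is $\langle\beta^*,\omega\rangle g$ plus a variable independent of $g$, and $\psi_h$ is nondecreasing. If $\langle\beta^*,\omega\rangle\le0$, then $A\le0$, $z=0$, and the first term in \eqref{eq-gain1} is nonpositive. Otherwise $A$ is nonnegative and nondecreasing, while $(rt-H(rt))/t$ is nonincreasing in $t$. We then apply Chebyshev's association inequality under the law of $|g|$ reweighted by $|g|/\E|g|$. In both cases,
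\begin{equation}\label{eq-gain2}
\Gamma(r)\le z\big(r-\sqrt{\pi/2}\,\overline H(r)\big)-\tfrac12\overline H(r)
=zr-\tfrac12\big(1+\sqrt{2\pi}z\big)\overline H(r).
\end{equation}

Now $t-H(t)\le\min(t,\frac12)$ gives $r-\sqrt{\pi/2}\,\overline H(r)\le\min(r,1)$. Also $\overline H(r)\ge\Pr(|g|\ge1)H(r)\ge\min(r^2,r)/8$. This proves the second bound, and the first when $z=0$.

Let $z>0$ and $a=\sqrt{2\pi}z\le1$. Integration by parts gives $\overline H{}'(r)=r\Pr(|g|\le1/r)$. For $0<r\le2z$,
\[
\Pr(|g|>1/r)\le e^{-1/(2r^2)}\le e^{-1/2}r\le\frac a2\le\frac a{1+a},
\]
so $(1+a)\overline H{}'(r)\ge r$. Hence the right side of \eqref{eq-gain2} is at most $zr-r^2/4\le z^2$ on $[0,2z]$. It is concave and has a nonpositive derivative at $2z$, so the bound $z^2$ holds for all $r$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[\bf Proof of Proposition \ref{prop-exact}]
As a function of $|t|$, $\chi_\rho$ is continuous and concave, vanishes at $0$, and is at most $1$. It equals $1$ exactly when $|t|\ge t_1:=\phi_-'(1)/\rho$. Call $\beta_j$ \emph{intermediate} if $0<|\beta_j|<t_1$. Then $F_y^{P_\rho}\le F_y$, with equality when no coordinate is intermediate. Exactness and equality of the minima follow if any intermediate coordinate can be moved to $0$ or $\pm t_1$ with a strict decrease of $F_y^{P_\rho}$.

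In (i), moving it to $0$ raises the loss term by at most $\nu\lambda_\star|\beta_j|$. It lowers the penalty by at least $|\beta_j|/t_1$, which is larger when $\rho>\rho_\star$. In (ii), the $j$th partial derivative of the loss term is $(\nu L/h)$-Lipschitz in $\beta_j$, and $\chi_\rho''=-\rho^2/2$ for $0<|t|<t_1$. The objective is thus strictly concave in $\beta_j$ on $[0,t_1]$ and on $[-t_1,0]$, so one endpoint is strictly better.

Finally let $h=0$ and $\rho<\rho_\star$. Then $\chi_\rho(1/(\nu\lambda_\star))<1$, so $\chi_\rho(t)<\nu\lambda_\star t<1$ for some $t>0$. Choose $\beta=\pm te_j$ with $f_0(X\beta)=\lambda_\star t$, and let $y=X\beta$. Since $F_y(0)<1$, the origin minimizes $F_y$. But $F^{P_\rho}_y(\beta)<F_y^{P_\rho}(0)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-transfer}]
{\bf(i)} For $0<t\le1$ let $y_t=\overline y+t(y-\overline y)$, and compare the residuals of $\overline\beta$ under $y$ and $y_t$. In each coordinate they either coincide or lie strictly outside $J_h$ on the same side. Therefore
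\begin{equation}\label{eq-local}
\beta\mapsto f_h(y-X\beta)-f_h(y_t-X\beta)\quad\text{is constant near }\overline\beta .
\end{equation}

Let $S=\supp\overline\beta$ and $V_T(y')=|T|+\nu\min_{\supp\beta\subseteq T}f_h(y'-X\beta)$. The minimum is attained, and $V_T$ is Lipschitz in $y'$. The hypothesis implies $V_T(\overline y)>V_S(\overline y)$ for every $T\ne S$. These inequalities persist at $y_t$ for a small $t>0$, so every global minimizer of $F_{y_t}$ has support $S$. By \eqref{eq-local} and convexity, $\overline\beta$ is the unique fit to $y_t$ on $S$. It is thus the global minimizer of $F_{y_t}$, and it minimizes $F^P_{y_t}$ for every exact $P$. By \eqref{eq-local} again, it is a local minimizer of $F_y^P$.

\noindent{\bf(ii)} For $\delta>0$ define the Lipschitz function
\[
P(\beta)=\min_{\beta'}\big\{\|\beta'\|_0+\nu f_0(X(\beta-\beta'))+\delta\|\beta-\beta'\|\big\}\le\|\beta\|_0 .
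\]
If $\beta'$ attains the minimum, subadditivity of $f_0$ gives $F^P_{y'}(\beta)\ge F_{y'}(\beta')+\delta\|\beta-\beta'\|$ for all $y'$. Together with $F^P_{y'}\le F_{y'}$, this shows that $P$ is exact.

By hypothesis, $P(\overline\beta)<\|\overline\beta\|_0$ for small $\delta$. The minimum at $\overline\beta$ is then attained at some $\beta'=\overline\beta-d$ with $d\ne0$. For $0<t<1$,
\[
P(\overline\beta-td)\le P(\overline\beta)-t\nu f_0(Xd)-t\delta\|d\|,
\]
while the loss term rises by at most $t\nu f_0(Xd)$. So $\overline\beta$ is not a local minimizer.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-count}]
We have $\E\theta_0(g)=1/\sqrt{2\pi}$. Lemma \ref{lem-dev}(i) with $\xi=0$ and homogeneity show that, with probability at least $1-2p^{-2}$,
\begin{equation}\label{eq-rip}
f_0(Xd)\ge\|d\|/4\quad\text{whenever }\|d\|_0\le2k .
\end{equation}
By Lemma \ref{lem-unique}, $\beta^T$ is almost surely unique. Let $a_1\le\cdots\le a_k$ be the magnitudes of its entries on $T$, and suppose that
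\begin{equation}\label{eq-sorted}
a_i>4\sqrt{2i}/\nu\quad\text{for }i=1,\ldots,k .
\end{equation}

Put $\overline y=X\beta^T$, so that $F_{\overline y}(\beta^T)=k$, and let $\beta\ne\beta^T$. If $\|\beta\|_0\ge k$, then $F_{\overline y}(\beta)>k$; in the case of equality this uses \eqref{eq-rip}. If $\|\beta\|_0=k-\ell$ with $\ell\ge1$, then $\|\beta-\beta^T\|^2\ge\sum_{i\le\ell}a_i^2>16\ell^2/\nu^2$, and \eqref{eq-rip} again gives $F_{\overline y}(\beta)>k$. So Theorem \ref{thm-transfer}(i) applies.

It remains to bound the probability that \eqref{eq-sorted} fails. For $v\in\R^n$, integrating the derivative of the product density along $v$ bounds the total variation distance between the laws of $\varepsilon$ and $\varepsilon+v$ by
\[
\tfrac12\E\Big|\sum_iv_i\frac{q'(\varepsilon_i)}{q(\varepsilon_i)}\Big|\le\tfrac12\sqrt{\mathcal I}\,\|v\|.
\]
For $j\in T$, adding $2tX_j$ to $y$ adds $2te_j$ to $\beta^T$. Hence
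\[
\Pr(\beta^T_j>-t\mid X)-\Pr(\beta_j^T>t\mid X)\le t\sqrt{\mathcal I}\,\|X_j\|,
\]
and so $\Pr(|\beta_j^T|\le t)\le t\sqrt{\mathcal In}$. If \eqref{eq-sorted} fails at some $i\in[2^l,2^{l+1})$, then at least $2^l$ of the magnitudes are at most $8\cdot2^{l/2}/\nu$. By Markov's inequality, the failure probability is at most
\[
\sum_{l\ge0}8\cdot2^{-l/2}\,\frac{k\sqrt{\mathcal In}}\nu\le\frac{28k\sqrt{\mathcal In}}\nu .
\]
The count follows by applying Markov's inequality to the fraction of failing supports.

For the last claim, linear programming duality shows that $nf_0(y-X\beta^T)$ is the maximum of $\langle v,y\rangle$ over the vertices $v$ of $\{v\in[\tau-1,\tau]^n:X_T\T v=0\}$. These vertices are nonzero because $k<n$, so almost surely none is orthogonal to a column outside $T$. Distinct sets of size $k$ therefore have disjoint vertex sets. Given $X$, the response has a density, so their losses are almost surely distinct.
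\end{proof}

In the remaining proofs we write
\[
S=\supp\beta^*,\quad N=\nu h,\quad r_*=b\sqrt s,\quad u_h=b\,m_h(r_*),\quad\zeta=2\sqrt{\log p/n}.
\]
Lemma \ref{lem-pop} and Assumption \ref{ass-regime} give
\begin{equation}\label{eq-basic}
u_h\sim u,\quad u^2\le\frac1{2\pi s},\quad u^2\le C\min\Big(b^2,\frac b{\sqrt s}\Big),\quad N\zeta^2\to0,\quad\zeta=o(u).
\end{equation}
In particular $\zeta=o(b)$. Since $\log p=o(n)$, we also have $L\to1$ in probability.

\begin{proof}[\bf Proof of Theorem \ref{thm-lower}]
The variable $f_h(y)-f_h(\varepsilon)$ has mean $R_h(r_*)\ge c\min(r_*^2,r_*)$ and variance at most $r_*^2/n$. By Chebyshev's inequality and \eqref{eq-basic}, w.h.p.\ it exceeds $csu^2$. Thus $F_y(0)-F_y(\beta^*)\ge s(c\nu u^2-1)>0$. From now on let $\xi=\psi_h(y)$, taken entrywise.

\smallskip
\noindent{\bf(i)} For $\overline\beta=0$, the response $\overline y$ of Theorem \ref{thm-transfer} is $h\xi$. Put $\Gamma_n(\beta)=f_1(\xi)-f_1(\xi-X\beta)$, so that
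\[
F_{\overline y}(h\beta)-F_{\overline y}(0)=\|\beta\|_0-N\Gamma_n(\beta).
\]
It suffices to show that $N\Gamma_n(\beta)<k$ whenever $\|\beta\|_0=k\ge1$. Since $\Gamma_n\le f_1(\xi)\le1/2$, we may assume $k\le N/2$.

Fix $\Lambda'\in(\limsup\Lambda,1)$ and let $z_k=\sqrt{\Lambda'k/N}\le1$. For a $k$-sparse unit vector $\omega$ and large $n$, Lemma \ref{lem-pop}(i) gives $\E[\xi_1x_1\T\omega]\le u_h\sqrt k\le z_k$. By Lemma \ref{lem-gain}, every $k$-sparse $\beta$ then satisfies
\[
\E\Gamma_n(\beta)\le z_k^2,\qquad\text{and}\qquad\E\Gamma_n(\beta)\le-z_k^2\ \text{ if }\|\beta\|=32z_k .
\]
Apply Lemma \ref{lem-dev}(i) with a union bound over $k\le p$. W.h.p., for all $k$ and all $k$-sparse $\beta$ with $\|\beta\|\le32z_k$,
\[
|\Gamma_n(\beta)-\E\Gamma_n(\beta)|\le160z_k\zeta\sqrt k=160z_k^2\sqrt{N\zeta^2/\Lambda'}=o(z_k^2).
\]
For such $\beta$ we get $N\Gamma_n(\beta)\le(1+o(1))\Lambda'k<k$, and $\Gamma_n(\beta)<0$ if $\|\beta\|=32z_k$. As $\Gamma_n$ is concave and vanishes at $0$, it is also negative at all longer $k$-sparse vectors. Theorem \ref{thm-transfer}(i) now proves the claim.

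\smallskip
\noindent{\bf(ii)} The variables $x_{ij}\xi_i$ are sub-Gaussian because $|\xi_i|\le1$. By Lemma \ref{lem-pop}(i), w.h.p.
\[
\|X\T\xi\|_\infty/n\le U:=u_h+C\zeta .
\]
By \eqref{eq-basic}, $U\to0$ and $\limsup NU^2<2$. Fix $\eta>0$ with $(1+\eta)^3NU^2<2$ for large $n$, and put $a=(1+\eta)U$. For a large constant $M$, w.h.p.\ we have $L\le1+\eta$ and, by Hoeffding's inequality,
\[
\min_j\frac1n\sum_ix_{ij}^2\mathbf 1\{|x_{ij}|\le M\}>\frac1{1+\eta}.
\]

Let $P$ be exact, and consider $y'=ahX_j$. Then $F_{y'}(0)\le Na^2L/2<1$, so $0$ minimizes $F_{y'}$ and hence $F^P_{y'}$. Comparing $0$ with $te_j$ gives
\[
\liminf_{t\downarrow0}\frac{P(te_j)-P(0)}t\ge\frac\nu n\sum_ix_{ij}\psi_1(ax_{ij})>\frac{\nu a}{1+\eta}=\nu U .
\]
Here we used that each summand is nonnegative, and equals $ax_{ij}^2$ when $|x_{ij}|\le M$ and $n$ is large. The response $-ahX_j$ gives the same bound in the direction $-e_j$.

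If $P$ is separable, then $P(\beta)-P(0)>\nu U\|\beta\|_1$ for all small $\beta\ne0$. By convexity, $f_h(y-X\beta)-f_h(y)\ge-U\|\beta\|_1$. So $0$ is a strict local minimizer.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-upper}(i)]
\emph{Step 1: the penalty.} Almost surely $X$ has rank $n$, so $V(y'):=\min F_{y'}$ is Lipschitz and at most $n$. Define
\[
P_*(\beta)=\max_{y'\in\R^n}\big\{V(y')-\nu f_h(y'-X\beta)\big\}.
\]
This function is Lipschitz and satisfies $P_*(0)=0$, $P_*\le\|\cdot\|_0$ and $F^{P_*}_{y'}\ge V(y')$ for all $y'$. Let $P_\rho$ be the MCP with $\rho=2\sqrt{\nu L/h}$. By Proposition \ref{prop-exact}, $F_{y'}^{P_\rho}\ge V(y')$, with equality exactly on $\argmin F_{y'}$. Hence $P=(1-\delta)P_*+\delta P_\rho$ is exact for each $\delta\in(0,1)$. With $X^\dagger$ the pseudoinverse, choose $\delta$ so small that
\begin{equation}\label{eq-delta}
\delta\rho\|X^\dagger w\|_1\le\nu/n\quad\text{whenever }\|w\|_\infty\le2\|X\|_{\max}.
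\end{equation}

\emph{Step 2: its slope at the origin.} Let $\mathcal Z=\{y':V(y')=\nu f_h(y')\}$, a compact set containing $0$. Fix $w$ as in \eqref{eq-delta} and put $d=X^\dagger w$. Let $y_t$ attain the maximum that defines $P_*(td)$. Since $P_*(td)=O(t)$, the $y_t$ stay bounded as $t\downarrow0$, and their cluster points lie in $\mathcal Z$. By $V\le\nu f_h$ and convexity, $P_*(td)\le t\nu\langle\psi_h(y_t),w\rangle/n$. With $\xi=\psi_h(y)$, it follows that
\begin{equation}\label{eq-slope}
\limsup_{t\downarrow0}\frac{F_y^P(td)-F_y^P(0)}{\nu t}\le\frac1n+\max_{y'\in\mathcal Z}\frac{\langle\psi_h(y')-\xi,w\rangle}n .
\end{equation}

\emph{Step 3: a descent direction.} Fix $j\in S$. We treat $\beta_j^*=b$; otherwise change the signs of $X_j$ and $e_j$. Let $\sigma_i$ be $1$ if $\xi_i=\tau$, $-1$ if $\xi_i=\tau-1$, and $0$ otherwise. Put
\[
w=X_j+\|X\|_{\max}\sigma,\qquad Q=\frac1n\sum_ix_{ij}^2\mathbf 1\{\sigma_ix_{ij}\ge0\},\qquad a=2/\sqrt N .
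\]
Take $y'\in\mathcal Z$ and $\xi'=\psi_h(y')$. The inequality $F_{y'}(ahe_j)\ge F_{y'}(0)$ reads
\[
\frac an\langle\xi',X_j\rangle\le\frac1N+\frac1n\sum_iB_1(y_i'/h,\ ax_{ij}).
\]
Each summand is at most $a^2x_{ij}^2/2$. If $\sigma_ix_{ij}<0$, then by \eqref{eq-breg} it is also at most $a|x_{ij}|\sigma_i(\xi_i-\xi_i')$. Moreover $\sigma_i(\xi_i-\xi'_i)\ge0$ for all $i$. Dividing by $a$ and rearranging, we get
\[
\frac{\langle\xi'-\xi,w\rangle}n\le\frac{1/2+Q}{\sqrt N}-\frac{\langle\xi,X_j\rangle}n .
\]

By Lemma \ref{lem-pop}(i), $\langle\xi,X_j\rangle/n=u_h+O_P(n^{-1/2})=(1+o_P(1))u$. To evaluate $Q$, write $y_i=bx_{ij}+\widetilde y_i$. The variable $\widetilde y_i$ is independent of $x_{ij}$, and its density is at most $\min\{\|q\|_\infty,(b\sqrt{s-1})^{-1}\}$. Hence
\[
\Pr(\sigma_i\ne\operatorname{sign}\widetilde y_i\mid x_{ij})\le\Pr\big(|\widetilde y_i|\le h+b|x_{ij}|\ \big|\ x_{ij}\big)\le C\big(h+|x_{ij}|/\sqrt s\big).
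\]
Replacing $\sigma_i$ by $\operatorname{sign}\widetilde y_i$ in $Q$ gives a variable with mean $1/2$. Thus $\E Q\to1/2$, and $\operatorname{Var}Q\le3/n$. The right side of \eqref{eq-slope} is therefore at most $u(\Lambda^{-1/2}-1+o_P(1))$, which is negative w.h.p.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-upper}(ii)]
W.h.p.\ $L<1+\eta$, so $P_\rho$ is exact by Proposition \ref{prop-exact}. We have $\lambda^2=2(1+\eta)/N$. By \eqref{eq-basic}, there is a fixed $\eta'>0$ such that for large $n$,
\begin{equation}\label{eq-lambda}
\zeta<\lambda\le(1-\eta')u_h,\qquad\text{and}\qquad\frac2\rho=\frac{\lambda h}{1+\eta}=o(b).
\end{equation}
Let $v=\operatorname{sign}(\beta^*_S)$. For $\mu\in\{\lambda,0\}$ consider
\[
G_\mu(\Delta)=f_h(\varepsilon-X_S\Delta)-f_h(\varepsilon)+\mu\langle v,\Delta\rangle,\qquad\Delta\in\R^S .
\]

\emph{Step 1: the population problem.} We have $\E G_\mu(\Delta)=R_h(\|\Delta\|)+\mu\langle v,\Delta\rangle$, and
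\[
\mu\sqrt s\le(1-\eta')R_h'(r_*)\le(1-\eta')/\sqrt{2\pi}.
\]
So there is a unique $r_\mu\in[0,r_*)$ with $R_h'(r_\mu)=\mu\sqrt s$, and $\E G_\mu$ is minimized at $\Delta_\mu=-r_\mu v/\sqrt s$. The limits in Lemma \ref{lem-pop}(ii) show that $r_\mu\le C$. Since $R_h''\le\|q\|_\infty$,
\[
r_*-r_\mu\ge\eta'R_h'(r_*)/\|q\|_\infty\ge c\min(r_*,1).
\]
These two bounds give $r_\mu\le(1-c)r_*$ for a smaller $c>0$, that is, $\|\Delta_\mu\|_\infty\le(1-c)b$. Note that $\Delta_0=0$.

\emph{Step 2: the empirical problem.} Fix $M>0$ and let $\delta=M\sqrt{s/n}\to0$. By Lemma \ref{lem-pop}(iii), $\E G_\mu(\Delta)-\E G_\mu(\Delta_\mu)\ge c\delta^2$ on the sphere $\|\Delta-\Delta_\mu\|=\delta$. Apply Lemma \ref{lem-dev}(ii) with $\xi=\varepsilon-X_S\Delta_\mu$, followed by Markov's inequality. With probability at least $1-C/M$, we have $G_\mu>G_\mu(\Delta_\mu)$ on that sphere. By convexity and Lemma \ref{lem-unique}, w.h.p.\ $G_\mu$ has a unique minimizer $\widehat\Delta_\mu$, and
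\[
\|\widehat\Delta_\mu-\Delta_\mu\|=O_P(\sqrt{s/n}).
\]
When there is no unique minimizer, set $\widehat\Delta_\mu=\Delta_\mu$.

The law of $\widehat\Delta_\mu-\Delta_\mu$ is invariant under the orthogonal maps that fix $v$. So its component in $v^\perp$, when nonzero, has a uniformly distributed direction. A uniform unit vector in $v^\perp$ has sup-norm $O_P(\sqrt{\log s/s})$, and $v/\sqrt s$ has sup-norm $1/\sqrt s$. Therefore
\[
\|\widehat\Delta_\mu-\Delta_\mu\|_\infty=O_P(\sqrt{\log s/n})=o_P(b).
\]

Let $\beta^{(\mu)}$ equal $\beta^*_S+\widehat\Delta_\mu$ on $S$ and $0$ elsewhere. The vector $\xi^{(\mu)}=\psi_h(y-X\beta^{(\mu)})$ is independent of $X_{S^c}$ and has entries in $[-1,1]$. So w.h.p.
\begin{equation}\label{eq-kkt}
\min_{j\in S}v_j\beta_j^{(\mu)}\ge cb,\qquad X_S\T\xi^{(\mu)}/n=\mu v,\qquad\|X_{S^c}\T\xi^{(\mu)}\|_\infty/n\le\zeta .
\end{equation}

\emph{Step 3: the iterates.} Consider the objective $f_h(y-X\beta)+\mu\|\beta_S\|_1+\lambda\|\beta_{S^c}\|_1$. By \eqref{eq-kkt} and convexity, its value at $\beta$ exceeds its value at $\beta^{(\mu)}$ by at least $(\lambda-\zeta)\|\beta_{S^c}\|_1$. Every minimizer $\beta$ is thus supported in $S$. Since $\|\beta_S\|_1\ge\langle v,\beta_S\rangle$, with equality at $\beta^{(\mu)}$, the vector $\beta_S-\beta^*_S$ also minimizes $G_\mu$. So $\beta^{(\mu)}$ is the only minimizer.

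It follows that $\beta^1=\beta^{(\lambda)}\ne0$. As $P_\rho\le\rho\|\cdot\|_1$, convexity gives $F_y^{P_\rho}(t\beta^1)<F_y^{P_\rho}(0)$ for $0<t\le1$, so $0$ is not a local minimizer. By \eqref{eq-lambda} and \eqref{eq-kkt}, $w^1$ is the indicator of $S$. Hence $\beta^2=\beta^{(0)}$ and $w^2=w^1$, and all later iterates equal $\beta^{(0)}$. The claims on the support and the error follow from Step 2.

\emph{Step 4: global optimality.} Suppose that $\beta\ne\beta^{(0)}$ is a global minimizer of $F_y$. Put
\[
d=\beta-\beta^{(0)},\quad\delta=\|d\|,\quad k=|\supp\beta\setminus S|,\quad\ell=|S\setminus\supp\beta|,\quad K=s+k .
\]
W.h.p.\ $\|\widehat\Delta_0\|\le1$ and $k\le F_y(\beta^*)\le2\nu\E|\varepsilon_1|+s$, so $K\log p/n\le2c_0\E|\varepsilon_1|+o(1)$. Also $\Lambda\ge2$ implies $h\ge4\pi s/\nu$. We choose $c_0$ small enough, in terms of $c_1$, $C_1$ and $\E|\varepsilon_1|$, that for large $n$
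\[
\frac{C_1K\log p}n\le1,\quad\zeta\sqrt k\le\min\Big(1,\frac{c_1}2\Big),\quad\nu\zeta^2\le c_1,\quad3C_1c_0\le1,\quad h\ge\frac{3C_1s\log p}n .
\]
Let $D\ge0$ be the average in Lemma \ref{lem-curv} with $\Delta=\widehat\Delta_0$. By \eqref{eq-kkt} with $\mu=0$,
\begin{equation}\label{eq-compare}
F_y(\beta)-F_y(\beta^{(0)})\ge\nu\big(D-\zeta\sqrt k\,\delta\big)+k-\ell .
\end{equation}

First suppose that $\max(h,\delta)\ge C_1K\log p/n$. Then $D\ge c_1\min(\delta^2,\delta)$ by Lemma \ref{lem-curv}. Treating $\delta\le1$ and $\delta>1$ separately gives
\[
\zeta\sqrt k\,\delta\le\frac{c_1}2\min(\delta^2,\delta)+\frac k{2\nu}.
\]
So the right side of \eqref{eq-compare} is at least $\frac12c_1\nu\min(\delta^2,\delta)-\ell$. This is positive if $\ell=0$. If $\ell\ge1$, then $\delta\ge cb\sqrt\ell$ by \eqref{eq-kkt}. By \eqref{eq-basic},
\[
\min(\delta^2,\delta)\ge c\ell\min(b^2,b/\sqrt s)\ge c'\ell u^2,
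\]
and positivity follows from $\nu u^2\to\infty$.

Now suppose that $\max(h,\delta)<C_1K\log p/n$. Then $K>3s$, so $k>2s\ge2\ell$ and $K\le3k/2$. Hence $\nu\zeta\sqrt k\,\delta\le\nu\delta\le\frac32C_1c_0k\le k/2$, and the right side of \eqref{eq-compare} is at least $k/2-\ell>0$.

Both cases contradict the optimality of $\beta$. Thus $\beta^{(0)}$ is the unique global minimizer of $F_y$.
\end{proof}

\end{document}
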